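\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\VP}[1]{{\rm (VP$_{#1}$)}}

\title{Second-Order Karush--Kuhn--Tucker Conditions for Vector Problems without Constraint Qualifications for Almost All Right-Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order Karush--Kuhn--Tucker conditions for inequality constrained vector problems with C$^1$ data were derived under two constraint qualifications in [V.I. Ivanov, arXiv preprint, August 2014]. By [J.E. Spingarn and R.T. Rockafellar, Math. Oper. Res., v. 4, 1979, pp. 425--430], constraint qualifications can be omitted for almost all right-hand sides if the constraints have as many derivatives as there are variables.

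We ask when a smoothness independent of the number of variables is enough, and we answer this for all numbers of objectives and constraints. For the first-order conditions it happens exactly when there are at most two objectives. For the second-order conditions it happens exactly when there is one objective, or there are two objectives and at most two constraints. In the last case C$^2$ objectives and C$^{3,1}$ constraints suffice, whereas C$^{3,\alpha}$ constraints with $\alpha<1$ do not.
\end{abstract}

\section{Introduction}

How often is a constraint qualification really needed? The right-hand sides of the constraints are seldom known exactly. A multiplier rule which fails only for a null set of right-hand sides is therefore almost as useful as one which never fails.

Second-order Karush--Kuhn--Tucker (in short, KKT) conditions are usually proved under a second-order constraint qualification (in short, CQ). Such results are due to Ben-Tal \cite{bt} and Kawasaki \cite{kaw} for scalar problems, and to Aghezzaf and Hachimi \cite{ah} for vector ones. Ivanov \cite{iv} treated vector problems with C$^1$ data, assuming the Abadie CQ and a second-order CQ of Zangwill type. Later results for C$^1$ and locally Lipschitz data can be found in \cite{fl,xtyw}.

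Another line of research replaces the CQ by a perturbation. Clarke \cite{cl} proved that almost all perturbations of a scalar Lipschitz problem are normal. His argument rests on the optimal value function, and so on the presence of a single objective. Spingarn and Rockafellar \cite{sr} applied Sard's theorem. If the constraints are C$^s$ functions of $s$ variables, then for almost all right-hand sides the active gradients are linearly independent at every feasible point. This yields both CQ from \cite{iv} for any number of objectives, but the required smoothness grows with the dimension. Bolte, Hochart and Pauwels \cite{bhp} and Drusvyatskiy, Ioffe and Lewis \cite{dil} assumed definable or semi-algebraic data instead. Daniilidis and Pang \cite{dp} obtained a Sard type result on Pareto minimal values, which does not concern multipliers.

We consider the family of problems

\bigskip\noindent
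Minimize $\quad f(x)\quad$ subject to $\quad g(x)\leqq b$,\hfill\VP{b}
\bigskip

\noindent
where $X\subset\R^s$ is open, $f:X\to\R^n$ and $g:X\to\R^m$ are at least C$^1$, and $b\in\R^m$. Our question is whether both CQ can be deleted from \cite[Theorem 2]{iv} for almost all $b$, under a smoothness assumption which does not depend on $s$. The conclusion must hold at all weak local minimizers and in all critical directions where it makes sense. The following table shows which smoothness is enough.

\begin{center}
\begin{tabular}{l|l|l}
 & first-order conditions & second-order conditions\\ \hline
$n=1$ & $f,g\in{\rm C}^1$ & $f,g\in{\rm C}^1$\\
$n=2$, $m\le2$ & $f\in{\rm C}^1$, $g\in{\rm C}^{1,1}$ & $f\in{\rm C}^2$, $g\in{\rm C}^{3,1}$\\
$n=2$, $m\ge3$ & $f\in{\rm C}^1$, $g\in{\rm C}^{1,1}$ & no C$^k$ with $k<\infty$\\
$n\ge3$ & no C$^k$ with $k<\infty$ & no C$^k$ with $k<\infty$
\end{tabular}
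\end{center}

\noindent
The H\"older exponents of $g$ are sharp. The first row is an easy adaptation of Clarke's idea. To our knowledge, the other rows are new.

The closest result known to us is the theorem of Azagra, Ferrera and G\'omez-Gil \cite[Theorem 1.7]{afg} that the proximal critical values of a lower semicontinuous function of two variables form a null set. In our results the plane is the space of the objectives, and the number of variables is arbitrary. Our Lemma \ref{count} is an anisotropic form of the argument behind the borderline case of Sard's theorem; see Bates \cite{ba}. The use of flat maps on Cantor sets in counterexamples goes back to Whitney \cite{wh}; see also Kaufman \cite{kau}.

\bigskip
We end this section with the necessary notation. The inequalities $\leqq$ and $<$ between vectors are componentwise, $e=(1,\dots,1)$, $\|\cdot\|$ is the maximum norm, and $|S|$ is the Lebesgue measure of a set $S$. The class C$^{k,\alpha}$ is understood locally. The letters $c$ and $C$ denote positive constants, which may change from line to line.

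A feasible point $x$ is a weak local minimizer iff no feasible $x'$ near $x$ satisfies $f(x')<f(x)$. Put $I(x)=\{i\mid g_i(x)=b_i\}$. A direction $d$ is critical iff $\nabla f_j(x)d\le0$ for all $j$ and $\nabla g_i(x)d\le0$ for all $i\in I(x)$. As in \cite{iv}, let
\begin{gather*}
J=\{j\mid\nabla f_j(x)d=0\},\qquad K=\{i\in I(x)\mid\nabla g_i(x)d=0\},\\
\phi''(x,d)=\lim_{t\to+0}2t^{-2}[\phi(x+td)-\phi(x)-t\nabla\phi(x)d].
\end{gather*}

\begin{definition}
A critical direction $d$ is called admissible iff $f_j''(x,d)$, $j\in J$, and $g_i''(x,d)$, $i\in K$, exist and are finite. The second-order KKT conditions hold at $x$ in this direction iff there are $\lambda_j\ge0$, $j\in J$, not all zero, and $\mu_i\ge0$, $i\in K$, with
\begin{equation}\label{kkt}
\sum_{j\in J}\lambda_j\nabla f_j(x)+\sum_{i\in K}\mu_i\nabla g_i(x)=0,\qquad
\sum_{j\in J}\lambda_jf_j''(x,d)+\sum_{i\in K}\mu_ig_i''(x,d)\ge0 .
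\end{equation}
For $d=0$ these are the first-order KKT conditions.
\end{definition}

Admissibility amounts to Conditions (C) from \cite{iv}. If $d$ is critical, then all first-order multipliers vanish outside $J$ and $K$. Hence (\ref{kkt}) is the conclusion of \cite[Theorem 2]{iv}.

\begin{definition}
Denote by $E_1$ the set of all $b$ such that the first-order KKT conditions fail at some weak local minimizer of \VP{b}. Denote by $E_2\supset E_1$ the set of all $b$ such that the second-order ones fail at some weak local minimizer in some admissible direction.
\end{definition}

\section{KKT necessary conditions for almost all right-hand sides with C$^1$ objectives}

\begin{lemma}\label{alt}
If $b\in E_1$, then there are a weak local minimizer $x$ of \VP{b} and a vector $z$ with $\nabla f(x)z<0$ and $\nabla g_i(x)z\le0$, $i\in I(x)$. If $b\in E_2\setminus E_1$, then there are a weak local minimizer $x$, an admissible direction $d$ with $J\ne\emptyset$, and a vector $z$ with
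\[
\nabla f_j(x)z+f_j''(x,d)<0,\ j\in J,\qquad \nabla g_i(x)z+g_i''(x,d)\le0,\ i\in K .
\]
\end{lemma}
\begin{proof}
The first claim is Motzkin's theorem of the alternative. In the second case first-order multipliers exist, so $J\neq\emptyset$. Motzkin's theorem gives $z$ and $\tau\ge0$ with $\nabla f_j(x)z+\tau f_j''(x,d)<0$ on $J$ and $\nabla g_i(x)z+\tau g_i''(x,d)\le0$ on $K$. The first-order multipliers exclude $\tau=0$, and we divide by $\tau$.
\end{proof}

If $\phi\in{\rm C}^1$ and $\phi''(x,d)$ exists, then the mean-value theorem gives, as in the proof of \cite[Proposition 1]{iv},
\begin{equation}\label{exp}
\phi(x+td+\tfrac12t^2z)=\phi(x)+t\nabla\phi(x)d+\tfrac12t^2[\nabla\phi(x)z+\phi''(x,d)]+o(t^2),\quad t\to+0 .
\end{equation}

\begin{proposition}\label{scalar}
If $n=1$, then $|E_2|=0$.
\end{proposition}
\begin{proof}
Let $b\in E_2$. In the two cases of Lemma \ref{alt} put $x(t)=x+tz$ and $x(t)=x+\sqrt t\,d+tz/2$ respectively. By (\ref{exp}), $f(x(t))\le f(x)-ct$ and $g(x(t))\leqq b+o(t)e$ as $t\to+0$. Choose a closed ball $U\subset X$ with rational centre and radius, such that $x$ is interior to $U$ and is a minimizer on $U$. The function $V(b')=\inf\{f(x')\mid x'\in U,\ g(x')\leqq b'\}$ is lower semicontinuous and nonincreasing in the direction $e$. It is finite at $b$, and $k[V(b+e/k)-V(b)]\to-\infty$. The points with these two properties form a Borel set. Since monotone functions are differentiable almost everywhere, this set is null on each line parallel to $e$. Hence it is null, and there are only countably many balls $U$.
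\end{proof}

In the next two lemmas $p,q\in\{\frac13,\frac12,\frac23\}$, $p+q=1$, and
\[
\varrho(y,y')=\max\{|y_1-y_1'|^{1/p},\ |y_2-y_2'|^{1/q}\},\qquad y,y'\in\R^2 .
\]

\begin{lemma}\label{count}
Let $\max(p,q)<\theta\le1$, and let $F$ be a bounded set of points $(u,v,y)\in\R\times\R\times\R^2$. Suppose that any two of them satisfy $|u-u'|\le C\varrho(y,y')^\theta$ and, if $\theta<1$, also $|v-v'|\le C\varrho(y,y')^{1-\theta}$. Then the projection of $F$ on the $(u,v)$-plane is null.
\end{lemma}
\begin{proof}
Consider in the $y$-plane the nested grids of half-open rectangles of size $64^{-kp}\times64^{-kq}$. Let $Y_k$ be the union of the rectangles of order $k$ over which $F$ has a point. The part of $F$ over such a rectangle $R$ projects into a set of area at most $C|R|$.

Fix $l$. Call $R$ full iff $R\subset Y_{k+l}$. The other rectangles of $Y_k$ have total area at most $64^l(|Y_k|-|Y_{k+l}|)$. This tends to $0$ as $k\to\infty$, because $|Y_k|$ is nonincreasing. Two points over a full rectangle are joined by a chain of at most $2\cdot64^{l\max(p,q)}$ points of $F$, lying over successively adjacent rectangles of order $k+l$. At each link $u$ changes by at most $C64^{-(k+l)\theta}$. So for a full rectangle the bound improves to $C64^{-l(\theta-\max(p,q))}|R|$. We sum, let $k\to\infty$, and then let $l\to\infty$.
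\end{proof}

\begin{lemma}\label{arc}
Let $n=2$. Consider the set of all $b$ for which there are a weak local minimizer $x$ of \VP{b}, a number $c>0$, and points $x(t)\to x$ $(t\to+0)$, such that for all small $t>0$
\[
f_1(x(t))\le f_1(x)-ct^p,\qquad f_2(x(t))\le f_2(x)-ct^q,\qquad g(x(t))\leqq b+te .
\]
This set is null.
\end{lemma}
\begin{proof}
Choose these objects for every such $b$ and put $y=f(x)$. We split the set into countably many pieces. On each piece $y$ is bounded, and there are common numbers $c$, $t_0$ and a common ball $U$ with the following properties. The point $x$ is a weak minimizer on $U$, the three inequalities and $x(t)\in U$ hold for $0<t\le t_0$, and the diameter of the piece is less than $t_0$.

Let $b,b'$ belong to one piece and $t=\min_i(b_i'-b_i)>0$. Then $x(t)$ is feasible for \VP{b'}, so $f(x(t))<y'$ is false. Therefore
\[
\min_i(b_i'-b_i)\le C\varrho(y,y').
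\]
This inequality remains valid on the closure of the set of pairs $(b,y)$. By Lemma \ref{count} with $\theta=1$ and a dummy variable $v\in[0,1]$, the closure of the piece meets every line $\{b_0+ue\}$ in a null set. Fubini's theorem completes the proof.
\end{proof}

\begin{theorem}[First-order conditions for two objectives]\label{first}
Let $n=2$. Suppose that $g\in{\rm C}^{1,1}$, or that $g_i''(x,z)$ exists and is finite whenever $\nabla g_i(x)z=0$. Then $|E_1|=0$.
\end{theorem}
\begin{proof}
Let $b\in E_1$ and take $x$, $z$ from Lemma \ref{alt}. For small $\tau>0$ we have $f(x+\tau z)\leqq f(x)-c\tau e$ and $g(x+\tau z)\leqq b+C\tau^2e$. Apply Lemma \ref{arc} with $t=C\tau^2$ and $p=q=1/2$.
\end{proof}

\section{Second-order KKT necessary conditions for two objectives and two constraints}

Along a parabola one constraint may grow for $t>0$ and the other one for $t<0$. Lemma \ref{arc} does not cover this situation, and we need two more lemmas.

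Let $\ell\in\{1,3\}$, let $E\subset\R^2$ be compact, and let $y:E\to\R^2$ and $\rho:E\to[1,3/2]$ be continuous. For $b=(u,v)$ and $b'=(u',v')$ in $E$ we write $y,\rho$ and $y',\rho'$ for the corresponding values, and put
\[
\delta=\max\{|u-u'|^{1/3},\ |v-v'|^{1/\ell}\}.
\]
We call $b$ and $b'$ \emph{linked} iff $\|y-y'\|<\delta^2$. We assume that, for some $M>0$, every linked pair with $v'\le v$ satisfies
\begin{equation}\label{link}
(\rho'-Mh)h^3\le u'-u\le(\rho+Mh)h^3,\qquad\text{where }h=(v-v')^{1/\ell}.
\end{equation}
We prove that $E$ is null. After splitting $E$ we may suppose that always $Mh\le1/2$. Then a linked pair has $v\ne v'$ and $|u-u'|\le2|v-v'|^{3/\ell}$. Consequently, all pairs satisfy
\begin{equation}\label{all}
|u-u'|\le\max\{\|y-y'\|^{3/2},\ 2|v-v'|^{3/\ell}\}.
\end{equation}

\begin{lemma}\label{l3}
If $\ell=3$ and {\rm(\ref{link})} holds, then $|E|=0$.
\end{lemma}
\begin{proof}
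By (\ref{all}) the map $b\mapsto(y,v)$ is injective. We regard $u$ and $\rho$ as functions on its image $P\subset\R^3$. Let $\nu$ be the image of the Lebesgue measure on $E$. By (\ref{link}), linked pairs satisfy
\begin{gather}
\rho'\le\rho+2M(v-v')^{1/3}\quad\text{if }v'<v,\label{mono}\\
|u'-u+\rho(v'-v)|\le\big(|\rho'-\rho|+M|v'-v|^{1/3}\big)|v'-v|.\label{strip}
\end{gather}

1) We prove that $\nu$ is singular. Assume the contrary. Then there is a compact set $P'\subset P$ with $|P'|>0$, such that $|S|\le C\nu(S)$ for all Borel sets $S\subset P'$. We apply this to the sets where $(u,v)$ lies in a rectangle, and differentiate with respect to $v$. We obtain for almost all $v$ and all intervals $\Omega$
\begin{equation}\label{dens}
|\{y\mid (y,v)\in P',\ u(y,v)\in\Omega\}|\le C|\Omega| .
\end{equation}
For $0<h<1$ let $P_h=\{(y,v)\in P'\mid(y,v-h^3)\in P'\}$, and define on $P_h$
\[
\Theta(y,v)=\rho(y,v)-\rho(y,v-h^3)+2Mh .
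\]
Distinct points with the same $y$ are linked. By (\ref{mono}), $\rho(y,v)+2Mh^{-2}v$ is nondecreasing along the points of $P'$ with fixed $y$ and with $v$ in a progression of step $h^3$. Hence $\Theta\ge0$, and its sum along such a progression is at most $Ch^{-2}$. Therefore $\int_{P_h}\Theta\le Ch$.

If $(y,v),(y',v)\in P_h$ and $\|y-y'\|<h^2$, then both points are linked to $(y,v-h^3)$. Two applications of (\ref{link}) give $u(y',v)-u(y,v)\le h^3\Theta(y,v)$. By symmetry,
\begin{equation}\label{chain}
|u(y',v)-u(y,v)|\le h^3[\Theta(y,v)+\Theta(y',v)].
\end{equation}
Fix a positive integer $L$. For $w\in\R^2$ with $\|w\|<Lh^2$, consider the set of all $(y,v)$ such that $(y+iw/L,v)\in P_h$ for $i=0,\dots,L$. Translations are continuous in $L^1$, so for small $h$ its volume is at least $|P'|/2$, uniformly in $w$. By (\ref{chain}) the integral of $|u(y+w,v)-u(y,v)|$ over this set is at most $CLh^4$. Therefore
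\[
|u(y+w,v)-u(y,v)|\le C_1Lh^4
\]
on a subset of volume at least $|P'|/4$, with $C_1$ independent of $L$, $h$, $w$. Thus the triples $(y,w,v)$ with $(y,v),(y+w,v)\in P'$ which satisfy this inequality have measure at least $L^2h^4|P'|$. By (\ref{dens}) their measure is at most $CLh^4$. This is impossible for large $L$.

2) Suppose that $\nu\ne0$. Put $h=2^{-k}$. The half-open grid boxes of size $h^2\times h^2\times h^3$ are called cells of order $k$. Each cell consists of 16 columns of size $(h/2)^2\times(h/2)^2\times h^3$, and each column consists of 8 cells of order $k+1$. Let $\omega(S)$ be the oscillation of $\rho$ on $P\cap S$, equal to $0$ if this set is empty.

Call a column $S$ wide iff at least four of its cells meet $P$. Then $P\cap S$ contains two points with $|v-v'|>2(h/2)^3$, and each point of $P\cap S$ is linked to one of them. By (\ref{strip}),
\begin{equation}\label{wide}
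\nu(S)\le4h^6(\omega(S)+Mh).
\end{equation}
Since $\nu$ is singular, $\nu(S)/|S|\to\infty$ along the columns containing a given point, for $\nu$-almost every point. Here $|S|=h^7/16$. So there are $k_0$ and a Borel set $P''\subset P$ with $\nu(P'')>0$, such that $\omega(S)\ge12Mh$ for all wide columns of order $k\ge k_0$ meeting $P''$.

We claim that for every column $S$ of order $k\ge k_0$ meeting $P''$, the sum of $\omega$ over its cells is at most $3\omega(S)$. This is obvious if $S$ is not wide. If $S$ is wide, number its cells by increasing $v$ and take those of one parity which meet $P$. Points in different such cells are linked. By (\ref{mono}), the supremum of $\rho$ in one of them exceeds the infimum in the next one by at most $2Mh$. So the sum over one parity is at most $\omega(S)+6Mh$, and the claim follows.

Let $W_k$ be the sum of $\omega$ over the cells of order $k$ meeting $P''$. We have proved that $W_{k+1}\le48W_k$ for $k\ge k_0$. By (\ref{wide}), the wide columns of order $k$ meeting $P''$ have total $\nu$-measure at most $C64^{-k}W_k$, which is summable. Hence $\nu$-almost every point of $P''$ lies in only finitely many wide columns. On the other hand, the points of $P$ which lie in no wide column of order at least $k_1$ occupy $O(48^k)$ cells of order $k$. By (\ref{all}), each of these cells has $\nu$-measure at most $2\cdot64^{-k}$. Thus $\nu(P'')=0$, a contradiction.
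\end{proof}

\begin{lemma}\label{l1}
If $\ell=1$ and {\rm(\ref{link})} holds, then $|E|=0$.
\end{lemma}
\begin{proof}
Put $\psi=\rho+3Mv$ and $T(b)=(y,\psi)\in\R^3$. By (\ref{link}), linked pairs satisfy
\begin{equation}\label{psi}
(\psi'-\psi)(v'-v)>0,\qquad |u'-u+\rho(v'-v)^3|\le|\psi'-\psi|\,|v'-v|^3 .
\end{equation}
We use the following consequence.

\smallskip
$(*)$ \emph{If $\kappa>0$ and $h$ is small enough, then there are no three pairwise linked points whose mutual $v$-distances belong to $[\kappa h,6h]$.}
\smallskip

\noindent
Indeed, let $h_1,h_2$ be the two consecutive distances. Then (\ref{psi}) and the uniform continuity of $\rho$ give $(h_1+h_2)^3=h_1^3+h_2^3+o(h^3)$, which is impossible.

1) We construct a box around almost every point. By Lemma \ref{count} with $p=q=1/2$ and $\theta=3/4$, a subset of $E$ is null if all its pairs satisfy $\delta^2\le160\|y-y'\|$. Hence almost every $b\in E$ has arbitrarily near points $b^*\in E$ with $160\|y-y^*\|<\delta^2$. Such a pair is linked. Let $h$ be the integer power of $2$ with $h\le|v-v^*|<2h$. Then $\delta<4h$ and $\|y-y^*\|<h^2/10$.

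Let $Q$ be the closed square with centre $y$ and side $h^2/5$, and put
\[
\Pi=Q\times[v-4h,v+4h],\quad R=\{b'\in E\mid(y',v')\in\Pi\},\quad\Psi=[\min_R\psi,\max_R\psi].
\]
Two points over $Q$ at $v$-distance at least $h/2$ are linked. For small $h$, property $(*)$ applied to $b,b^*,b'$ shows that $|v'-v|\le3h$ on $R$. A point over $Q$ which is outside $R$ is therefore linked to all points of $R$ and lies on one side of them. By (\ref{psi}), $R=T^{-1}(Q\times\Psi)$.

Every point of $R$ is at $v$-distance between $h/2$ and $5h$ from $b$ or from $b^*$. In this range the cubic in (\ref{psi}) has derivative at least $3h^2/4$. Hence
\begin{equation}\label{line}
\text{each line }u={\rm const}\text{ meets }R\text{ in a set of length at most }Ch|\Psi| .
\end{equation}
Together with (\ref{all}) this gives $|R|\le C|Q\times\Psi|$. Both constants are absolute.

2) We use a selection of Besicovitch type. Fix a small $h_0$ and assign to almost every $b$ a box $\Pi$ with $h\le h_0$. In order of decreasing size, select boxes whose centres are not covered by those already selected. Finitely many boxes of each size are selected, and the corresponding sets $R_i$ cover almost all of $E$.

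No point belongs to more than 8 boxes $\Pi_i$. Otherwise two centres would lie in the same closed octant with vertex at this point, and the earlier box would contain the later centre. Further, if $Q_i\times\Psi_i$ meets $Q_j\times\Psi_j$, then the $v$-intervals of $\Pi_i$ and $\Pi_j$ meet. Otherwise all points of $R_i$ would be linked to all points of $R_j$, at $v$-distance greater than $h_i+h_j$, and $\Psi_i\cap\Psi_j=\emptyset$ by (\ref{psi}). Pairwise intersecting intervals have a common point. So no point belongs to more than 8 sets $Q_i\times\Psi_i$.

By (\ref{all}) and uniform continuity, these sets lie in a neighbourhood $N$ of the compact set $T(E)$, where $|N\setminus T(E)|\to0$ as $h_0\to0$. Therefore $|E|\le C|T(E)|$ with an absolute constant. The same argument applies to all compact subsets of $E$, and so
\begin{equation}\label{ac}
|T^{-1}(S)|\le C|S|\quad\text{for every Borel set }S\subset\R^3 .
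\end{equation}

3) We improve the estimate of $|R_i|$. Fix an integer $L\ge2$ and divide $Q_i$ into $L^4$ equal closed squares. Call a level $r\in\Psi_i$ full iff over each small square there is a point of $E$ with $\psi=r$. The product of $Q_i$ with the set of the other levels has volume at most $L^4|(Q_i\times\Psi_i)\setminus T(E)|$. By (\ref{ac}), the points of all sets $R_i$ on levels which are not full have total area at most $CL^4|N\setminus T(E)|$.

Write $h=h_i$. Points on one level are not linked. If they lie over touching small squares, then $|u-u'|\le h^3/L^3$. A chain of at most $L^2$ such links shows that $u$ oscillates by at most $h^3/L$ on a full level of $R_i$.

Suppose that three points of $R_i$ on full levels have mutual $u$-distances greater than $3h^3/L$. Replace them by points of the same levels over one small square. The new points satisfy $|u-u'|>h^3/L>\|y-y'\|^{3/2}$. So they are pairwise linked, with $v$-distances in $[(2L)^{-1/3}h,6h]$. This contradicts $(*)$ if $h_0$ is small. Thus the values of $u$ on the full levels lie in two intervals of length $6h^3/L$. By (\ref{line}), this part of $R_i$ has area at most $C|Q_i\times\Psi_i|/L$. Altogether
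\[
|E|\le CL^4|N\setminus T(E)|+C|N|/L .
\]
We let $h_0\to0$ and then $L\to\infty$.
\end{proof}

\begin{theorem}[Second-order conditions for two objectives]\label{second}
Let $n=2$, $m\le2$, $f\in{\rm C}^2$ and $g\in{\rm C}^{3,1}$. Then $|E_2|=0$.
\end{theorem}
\begin{proof}
By Theorem \ref{first} it is enough to consider $b\in E_2\setminus E_1$. Take $x,d,z$ from Lemma \ref{alt} and put $x(t)=x+td+t^2z/2$, $y=f(x)$. For small $t$ of both signs we have $f_j(x(t))\le y_j-ct^2$, $j\in J$, and each constraint satisfies one of the inequalities
\[
g_i(x(t))\le b_i+r_it^3+Ct^4\quad(r_i\in\R),\qquad g_i(x(t))\le b_i-r_it+Ct^2\quad(r_i>0).
\]
The first one holds for $i\in K$ and, with $r_i=0$, for inactive constraints. The second one holds for $i\in I(x)\setminus K$. Consider the following cases.

1) The set $J$ has one element. For $t>0$ the other objective decreases linearly and $g(x(t))\leqq b+Ct^3e$. Such $b$ form a null set by Lemma \ref{arc} with $\{p,q\}=\{1/3,2/3\}$.

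2) $J=\{1,2\}$ and $g(x(t))\leqq b+Ct^4e$ for all small $t$ of one sign. Then Lemma \ref{arc} applies with $p=q=1/2$.

3) In the remaining case some constraint, say the first, is of the first type with $r_1>0$. It is less than $b_1$ for small $t<0$. Hence $m=2$, and $g_2(x(t))\le b_2-rt^\ell+Ct^{\ell+1}$ with $r>0$ and $\ell\in\{1,3\}$. Take $t(r-Ct)^{1/\ell}$ as a new parameter and write $b=(u,v)$. For $|t|\le t_0$ we get
\[
f(x(t))\leqq y-ct^2e,\qquad g_1(x(t))\le u+\rho t^3+Mt^4,\qquad g_2(x(t))\le v-t^\ell ,
\]
with $\rho,M>0$. As in Lemma \ref{arc}, split the set of these $b$ into countably many pieces with bounded $y$, with common $\ell,c,M,t_0,U$, and with $\rho$ in a common interval $[\rho_0,3\rho_0/2]$. Multiplying $f$ and $g_1$ by positive constants, we arrange that $c=4$ and $\rho_0=1$. After one more splitting, $\delta\le\min(t_0,1/M)$ on the piece. The minimality of $x'$ on $U$ gives, for $|t|\le t_0$,
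\begin{equation}\label{imp}
u'-u\ge\rho t^3+Mt^4,\quad v'-v\ge-t^\ell\qquad\text{imply}\qquad\|y-y'\|\ge4t^2 .
\end{equation}

Let $b,b'$ be linked, $v'\le v$, and $h=(v-v')^{1/\ell}$. If $h<\delta/2$, then $|u-u'|=\delta^3$. Applying (\ref{imp}) with $t=\delta/2$, starting from the point with the smaller $u$, we get $\|y-y'\|\ge\delta^2$, which is false. So $h\ge\delta/2$ and $\|y-y'\|<4h^2$. Now (\ref{imp}) for the pair $(b,b')$ with $t=h$, and for the pair $(b',b)$ with $t=-h$, gives (\ref{link}).

Being linked is an open condition. Hence $h\ge\delta/2$ and (\ref{link}) remain true for linked pairs in the closure of the set of triples $(b,y,\rho)$. Suppose that the projection of this compact set on the $b$-plane has positive measure. A Borel selection and Lusin's theorem give a compact set $E$ with $|E|>0$, on which $y$ and $\rho$ are continuous functions of $b$. This contradicts Lemma \ref{l3} or Lemma \ref{l1}.
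\end{proof}

\section{Failure of the KKT conditions for an open set of right-hand sides}

Let $\Sigma$ be a compact set of triples $\xi=(a,b,\rho)\in\R^n\times\R^m\times\R^m$. Let $\varphi:(-1,1)\to\R$ and $\gamma:(-1,1)\to\R^m$ be C$^1$ functions vanishing at $0$. We say that $\xi$ \emph{reaches} $\xi'$ at time $t$ iff $b+t^3\rho+\gamma(t)\leqq b'$. We call $\xi'\in\Sigma$ \emph{undominated} iff $\max_j(a_j'-a_j)\ge\varphi(t)$ whenever $\xi\in\Sigma$ reaches $\xi'$ at time $t$.

\begin{lemma}\label{real}
For every positive integer $k$ there are $N$ and {\rm C}$^k$ maps $F,G,R$ on $\R^N$ with the following property. Let $X=\R^N\times(-1,1)$ and
\[
f(w,t)=F(w)-\varphi(t)e,\qquad g(w,t)=G(w)+t^3R(w)+\gamma(t).
\]
If $\xi'$ is undominated, then \VP{b'} has a global weak minimizer $(w',0)$ with $g(w',0)=b'$.
\end{lemma}
\begin{proof}
Put $N=2(k+1)(n+2m)$ and enclose $\Sigma$ in a cube. This cube consists of $2^N$ subcubes of ratio $4^{-(k+1)}$, which we index by $\{0,2\}^N$. Iterating, we obtain a map $\pi$ of the $N$-th power of the ternary Cantor set onto the cube, with $\|\pi(w)-\pi(w')\|\le C\|w-w'\|^{k+1}$. Let $W=\pi^{-1}(\Sigma)$.

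By Whitney's extension theorem \cite[Ch. VI, Theorem 4]{st}, $\pi|_W$ has a C$^k$ extension $\Phi=(\tilde a,\tilde b,R)$ to $\R^N$, whose derivatives of orders $1,\dots,k$ vanish on $W$ and whose derivatives of order $k$ are Lipschitz. So ${\rm dist}(\Phi(w),\Sigma)\le C\,{\rm dist}(w,W)^{k+1}$. By \cite[Ch. VI, Theorem 2]{st} there is a function comparable to ${\rm dist}(w,W)$ and smooth outside $W$, whose derivatives of order $i$ are $O({\rm dist}(w,W)^{1-i})$. A large multiple $\Gamma$ of its $(k+1)$-th power is C$^k$, vanishes on $W$, and satisfies ${\rm dist}(\Phi(w),\Sigma)\le\Gamma(w)$.

Put $F=\Gamma e-\tilde a$ and $G=\tilde b+2\Gamma e$. For every $(w,t)$ there is $\xi\in\Sigma$ with
\[
f(w,t)\geqq-a-\varphi(t)e,\qquad g(w,t)\geqq b+t^3\rho+\gamma(t).
\]
Take $w'\in W$ with $\pi(w')=\xi'$. If $(w,t)$ is feasible for \VP{b'}, then $\xi$ reaches $\xi'$ at time $t$. Hence $f_j(w,t)\ge-a_j'=f_j(w',0)$ for some $j$.
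\end{proof}

\begin{theorem}[One constraint]\label{one}
Let $k\ge4$ and $0<\alpha<1$. There exist problems with $m=1$ of each of the following kinds:

{\rm(a)} $n=3$, $f,g\in{\rm C}^k$, and $E_1\supset[0,1)$;

{\rm(b)} $n=2$, $f\in{\rm C}^k$, $g\in{\rm C}^{1,\alpha}$, and $E_1\supset[0,1)$;

{\rm(c)} $n=2$, $f\in{\rm C}^k$, $g\in{\rm C}^{3,\alpha}$, and $E_2\supset[0,1)$;

{\rm(d)} $n=2$, $f\in{\rm C}^{1,1}$ has all second-order directional derivatives, $g\in{\rm C}^k$, and $E_2\supset[0,1)$.
\end{theorem}
\begin{proof}
Let $1<p<n$ and $\theta=2^{-n/p}<1/2$. For $\omega\in\{0,1\}^n$ let $[\omega]$ be the integer with binary digits $\omega$. Let $\Sigma$ consist of the triples
\[
a=C_0\sum_{j\ge1}\theta^j\omega_j,\qquad b=\sum_{j\ge1}2^{-nj}[\omega_j],\qquad\rho=0,
\]
where $(\omega_j)$ runs over all sequences in $\{0,1\}^n$. For $b'\in[0,1)$ take the expansion which does not end in maximal digits.

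Let $b\le b'$, and let the two sequences first differ at the place $j$. Then $[\omega_j]<[\omega_j']$, so some component is $0$ in $\omega_j$ and $1$ in $\omega_j'$. In this component $a'$ exceeds $a$ by at least $C_0\theta^j(1-2\theta)/(1-\theta)$, while $b'-b\le\theta^{p(j-1)}$. For large $C_0$ we obtain
\begin{equation}\label{snow}
b\le b'\quad\text{implies}\quad\max_i(a_i'-a_i)\ge(b'-b)^{1/p}.
\end{equation}
Therefore $\xi'$ is undominated for each of the following choices:

(a) $p=2$, $\varphi=t$, $\gamma=t^2$;

(b) $p=1+\alpha$, $\varphi=t$, $\gamma=|t|^{1+\alpha}$;

(c) $p=(3+\alpha)/2$, $\varphi=t^2$, $\gamma=|t|^{3+\alpha}$.

\noindent
In the case (d) take $p=3/2$, $\gamma=t^3$, $\varphi=t^2$ for $t\ge0$, and $\varphi=-C_1t^2$ for $t<0$. Besides (\ref{snow}) we need $\max_i(a_i'-a_i)\ge-C_1(b-b')^{2/3}$ for $b>b'$. Let $j$ again be the first place of difference. If $b-b'\ge4^{-j-1}$, this holds for large $C_1$, since $\|a-a'\|\le C4^{-2j/3}$. Otherwise $[\omega_j]=[\omega_j']+1$, $\omega_{j+1}=(0,0)$ and $\omega_{j+1}'=(1,1)$. Some component of $\omega_j$ does not exceed that of $\omega_j'$, and in this component $a_i'>a_i$.

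Apply Lemma \ref{real}, and let $d$ be the unit vector of the $t$-axis at $x=(w',0)$. In (a) and (b) we have $\nabla f_j(x)d=-1$ and $\nabla g(x)d=0$, so there are no first-order multipliers. In (c) and (d) we have $\nabla f_j(x)d=\nabla g(x)d=0$, $f_j''(x,d)=-2$ and $g''(x,d)=0$, so (\ref{kkt}) fails.
\end{proof}

For three constraints we need to place a rectangular array in a square of almost the same area, with control of the order.

\begin{lemma}\label{label}
Let $D\ge2$, $M_1$, $M_2$ be positive integers with $M_1\ge D^2M_2$. The integer pairs $(U,V)\in[0,M_1)\times[0,M_2)$ can be given labels $\Lambda\in\{0,\dots,H-1\}^2$, where $H\le\sqrt{M_1M_2}+DM_2+1$, such that for distinct pairs
\[
\Lambda'\leqq\Lambda\quad\text{implies}\quad U'\le U-D,\quad V'\le V .
\]
\end{lemma}
\begin{proof}
Take an integer $B\equiv1\pmod D$ with $0\le B-\sqrt{M_1/M_2}<D$. Then $B\ge D$. Since $B$ and $D$ are coprime, there is a unique $\Lambda\in\mathbb Z^2$ with $U=D\Lambda_1+B\Lambda_2$ and $V=\lfloor\Lambda_1/B\rfloor$. These equalities give the implication. Moreover, $0\le\Lambda_1<BM_2$ and $-DM_2<\Lambda_2<M_1/B$. It remains to translate the labels.
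\end{proof}

\begin{theorem}[Three constraints]\label{three}
For every $k\ge2$ there is a problem with $n=2$, $m=3$ and $f,g\in{\rm C}^k$, such that $E_2$ has a nonempty interior.
\end{theorem}
\begin{proof}
Take $\varphi=t^2$, $\gamma=(0,0,-t)$ and $\rho_3=0$. We construct a set $\Sigma$ whose triples are all undominated and whose components $b$ fill a parallelepiped. This is enough by Lemma \ref{real}. Indeed, in the direction of the $t$-axis we then have $J=K=\{1,2\}$, $f_j''=-2$ and $g_1''=g_2''=0$.

We use the coordinates $u^1=2b_1+b_2$, $u^2=b_1+2b_2$, $v=b_3$, and likewise $\rho^1=2\rho_1+\rho_2$, $\rho^2=\rho_1+2\rho_2$. We shall have $\rho^i\in[3/4,5/4]$. The symbol $\Delta$ denotes the value for $\xi'$ minus the value for $\xi$. If $\xi$ reaches $\xi'$ at time $t$, then the numbers $\zeta^i=\Delta u^i-\rho^it^3$ satisfy
\begin{equation}\label{reach}
0\le\zeta^1\le2\zeta^2,\qquad0\le\zeta^2\le2\zeta^1,\qquad-\Delta v\le t\le(\Delta u^i/\rho^i)^{1/3}.
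\end{equation}

The idea is the following. Two small cells which differ by a shift along the cubic curve do not reach each other, if their coefficients $\rho^i$ are moved in opposite directions. They can then share the same values of $a$, which saves half of the area in the $a$-plane. The coefficients $\rho^1$ and $\rho^2$ are used in turn, so their moves decrease only half as fast as they would with one coefficient.

\smallskip
1) \emph{Reduction to a sequence of partitions.} We refine the cube $[0,1)^3$ of the variables $(u^1,u^2,v)$ step by step into finitely many nonempty cells, whose diameters tend to $0$. Each cell created at the step $l$ gets a label $\Lambda_l\in\{0,\dots,H_l-1\}^2$. A branch, that is a decreasing sequence of cells, one from each step, determines a limit point $b$. It will also determine $\rho$ continuously. Put $\kappa=2^{1/2000}$ and $\tau_l=\prod_{i\le l}(\kappa H_i)^{-1}$. For two branches which separate at the step $l$ we shall prove:

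(i) if $\Lambda_l'\leqq\Lambda_l$, then $\xi$ does not reach $\xi'$;

(ii) if $\xi$ reaches $\xi'$ at time $t$, then $t^2\le C\tau_l$.

\noindent
Given this, put $a=C_0\sum_l\tau_l\Lambda_l$. The resulting set $\Sigma$ is a continuous image of the compact space of branches. From $\tau_i(H_i-1)\le(\tau_{i-1}-\tau_i)/\kappa$ we get $\sum_{i>l}\tau_i(H_i-1)\le\tau_l/\kappa$. If $\xi$ reaches $\xi'$ at time $t$, then (i) and (ii) give $\max_j\Delta a_j\ge C_0\tau_l(1-1/\kappa)\ge t^2$ for large $C_0$. For equal branches $t=0$ by (\ref{reach}). So all triples are undominated.

\smallskip
2) \emph{The parameters.} The steps are grouped in rounds $j=1,2,\dots$, of four steps each. In each round one of the coordinates $u^1,u^2$ is in use. We switch to the other one after every 2000 rounds, by an additional step. Let
\[
\eta_j=\eta_02^{-0.051j},\quad T_j=\eta_j^{-4},\quad\chi_j=(\eta_j^{10}+\eta_j^{20})/6,\quad h_1=1,\quad h_{j+1}=\chi_jh_j ,
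\]
where $\eta_0>0$ is sufficiently small.

In every round a branch gets a digit $\sigma\in\{0,1\}$. Both coefficients $\rho^1,\rho^2$ start from $1$. In the $i$-th round in which a coordinate is in use, we add $(1-2\sigma)2^{-1.02i}/4$ to its coefficient. The final coefficients are the limits. Let $\bar\rho$ and $\bar\rho_+$ be the values of the coefficient in use before and after the round $j$, and let $r\bar\rho$ be its final value. Since $2^{-1.02}<1/2$ and $i\le j/2+1000$, for small $\eta_0$ we have
\begin{equation}\label{r}
1/2\le r\le2,\qquad(1-2\sigma)(r-1)\ge3\eta_j^{10}.
\end{equation}
We maintain the following property. At the beginning of the round $j$, in each cell the coordinate in use ranges in an interval of length $\bar\rho T_jh_j^3$, and $v$ ranges in an interval of length $2h_j$. This is true for $j=1$. Since $T_jh_j^3\to0$, it implies that the diameters tend to $0$.

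\smallskip
3) \emph{One round.} Fix a cell and write $\eta=\eta_j$, $\chi=\chi_j$. Translate the coordinate in use and $v$, and divide them by $\bar\rho h_j^3$ and $h_j$ respectively. We get coordinates with $0\le u\le\eta^{-4}$ and $|v|\le1$. Put $\sigma=0$ if $v\ge0$ and $\sigma=1$ if $v<0$, and let
\[
p=u-\sigma,\qquad q=v+\sigma\in[0,1].
\]
At each step we cut every current cell by dividing the range of the indicated quantity into consecutive intervals of the indicated length.
\begin{center}
\begin{tabular}{c|l|l|c|l}
step & quantity & length & $D$ & $M_1M_2$\\ \hline
1 & $p$ and $q$ & $\eta^5$ and $\eta^8$ & $2$ & $\eta^{-9}\cdot\eta^{-8}$\\
2 & $p+3q$ & $\eta^{10}$ & $\lceil20\eta^{-2}\rceil$ & $\eta^{-5}$\\
3 & $p$ & $\eta^{20}$ & $2$ & $3\eta^{-12}$\\
4 & $p$ & $(\bar\rho_+/\bar\rho)T_{j+1}\chi^3$ & $2$ & $\eta^{20}/(T_{j+1}\chi^3)$
\end{tabular}
\end{center}
The labels come from Lemma \ref{label}. Here $U$ is the number of the interval of the first quantity. At the first step $V$ is the number of the $q$-interval, and at the other steps $M_2=1$. At the second step we also cut according to $\sigma$, but \emph{the label does not depend on $\sigma$}. The numbers $M_1,M_2$ are chosen the same for all cells. The last column gives their product up to a factor $1+o(1)$ as $j\to\infty$. In all rows $D^2M_2/M_1=O(\eta)$. So Lemma \ref{label} applies, and we may take $H^2=(1+o(1))M_1M_2$.

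After the third step $q$ ranges in an interval of length $(\eta^{10}+\eta^{20})/3=2\chi$. Thus the fourth step restores the property from part 2).

We check (i). Let $\varsigma=\Delta\sigma$. By (\ref{reach}) it is enough to prove that $Z:=\Delta u+r(\Delta v)^3$ is negative, where $r$ belongs to $\xi$. By (\ref{r}),
\[
Z=-|\varsigma|\,|r-1|+\Delta p+r[(\Delta q-\varsigma)^3+\varsigma].
\]
In particular, $Z\le\Delta p+14\eta^8$ if $\Delta q\le\eta^8$. Let $\Lambda'\leqq\Lambda$ at the step where the branches separate.

At the first step $\Delta p\le-\eta^5$ and $\Delta q\le\eta^8$, so $Z<0$.

At the second step $|\Delta q|\le\eta^8$. If the intervals differ, then $\Delta p+3\Delta q\le-19\eta^8$, whence $\Delta p\le-16\eta^8$ and $Z<0$. If they coincide, then $\varsigma=\pm1$ and $|\Delta p+3\Delta q|\le\eta^{10}$. By (\ref{r}),
\[
Z\le-|r-1|(1-3\eta^8)+\eta^{10}+8\eta^{16}<0 .
\]

At the last two steps $\varsigma=0$. We have $Z\le-\eta^{20}+2\eta^{24}<0$ at the third step, and $Z\le-\frac35T_{j+1}\chi^3+16\chi^3<0$ at the fourth one.

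\smallskip
4) \emph{The switch.} Suppose that we pass from $u^1$ to $u^2$ before the round $j$; the other case is symmetric. Put $\beta=T_jh_j^3$. Cut each cell by intervals of $u^2$ of length $\bar\rho\beta$, where $\bar\rho$ is the current coefficient of $u^2$. Give an interval the label $(i,15-i)$, where $i\in\{0,\dots,15\}$ is its number modulo 16. For distinct intervals, $\Lambda'\leqq\Lambda$ implies $|\Delta u^2|\ge15\cdot\frac34\beta>11\beta$. On the other hand, $|\Delta u^1|\le\frac54\beta$ and $|\Delta v|\le2h_j$. If $\xi$ reaches $\xi'$, then (\ref{reach}) gives successively $|t|^3\le2\beta$, $\zeta^1\le4\beta$, $\zeta^2\le8\beta$, and $|\Delta u^2|<11\beta$. This proves (i).

\smallskip
5) \emph{Proof of} (ii). The product of the four numbers in the last column of the table is
\[
\Big(\frac12+o(1)\Big)\frac{T_jh_j^4}{T_{j+1}h_{j+1}^4}.
\]
The factors $\kappa$ contribute $\kappa^8=2^{0.004}$ per round to $\tau_l^{-2}$. The switches contribute less than $2^9$ per 2000 rounds. Therefore, at the beginning of the round $j$, after a possible switch,
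\[
\tau_l^{-2}\le C\,2^{-0.99j}h_j^{-4}\eta_j^4 .
\]
After the four steps of this round the same estimate holds with $\eta^4$ replaced by
\[
\eta^{-13},\qquad\eta^{-18},\qquad\eta^{-30},\qquad\eta^{-36}.
\]
By (\ref{reach}), $(t/h_j)^4\le C\max\{|\Delta u|^{4/3},|\Delta v|^4\}$ in the coordinates of part 3). For branches which separate at these four steps, this is at most a constant times
\[
\eta^{-16/3},\qquad1,\qquad\eta^{32/3},\qquad\eta^{80/3}
\]
respectively. The first of these bounds also holds at a switch before the round. In all cases
\[
t^4\tau_l^{-2}\le C\,2^{-0.99j}\eta_j^{-58/3}=C\eta_0^{-58/3}\,2^{-0.004j}.
\]
This proves (ii) and the theorem.
\end{proof}

\begin{corollary}
Fix $n,m\ge1$. There exists a finite $k$, such that $|E_1|=0$ for all $s$ and all data $f,g\in{\rm C}^k$, iff $n\le2$. The same statement is true for $E_2$ iff $n=1$, or $n=2$ and $m\le2$.
\end{corollary}
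\begin{proof}
Sufficiency follows from Proposition \ref{scalar} and Theorems \ref{first} and \ref{second}. Necessity follows from Theorems \ref{one}(a) and \ref{three}. To increase $n$ we repeat an objective, and to increase $m$ we add constraints $0\le b_i$ with $b_i>0$.
\end{proof}

\begin{remark}
The positive results cannot be obtained by showing that the two CQ from \cite{iv} hold for almost all $b$. In Theorem \ref{one}(a) the Abadie CQ fails at a feasible point for every $b\in[0,1)$, since it would imply the first-order conditions. In Theorem \ref{one}(d) the second-order Zangwill CQ fails for every such $b$, by \cite[Theorem 1]{iv} with $z=0$. In both cases there is a single {\rm C}$^k$ constraint. The points in question remain minimizers if the objectives are replaced by one or two constant functions.
\end{remark}

\end{document}
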